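# Local and global near convexity: volume estimates for the Gordan–Farkas alternative

Claude

*Autonomous unpublished manuscript*

**Abstract.** For an upper image $U=M+\operatorname{int}Q$ in $\mathbb R^d$, the Gordan–Farkas alternative fails exactly on $\operatorname{conv}U\setminus U$. We bound the volume of such a gap by the volume on which near convexity with weight $\alpha\le 1/2$ is violated. The main result concerns the local condition, which tests only pairs of points at relative distance at most $1/n$ in a convex cylinder. For $n\ge3$ we determine the best constant up to absolute factors: it is $(\alpha d)^{-1}(n/(1-\alpha))^{d-1}$ if $d\ge3$, and $n^2/\alpha$ if $d=2$. For the global condition we prove a two-function inequality with the exact constant, for every weight and dimension. As $d\to\infty$, the best weight is about $2.58/d$, and its constant is linear in $d$. We apply the estimates to multiplier rules for set-valued problems with finite-dimensional image space.

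## 1. Preliminaries

In what follows, $d\ge2$, $k=d-1$, and $Q\subset\mathbb R^d$ is a closed convex pointed cone with nonempty interior and dual cone $Q^+$. Unless stated otherwise, $0<\alpha\le1/2$, and always $\beta=1-\alpha$. The *upper image* of a nonempty set $M$ is $U=M+\operatorname{int}Q$. It is *nearly convex with weight $\alpha$* if $\alpha U+\beta U\subset U$ (see [1]).

Durea [3] noted that a nearly convex upper image is convex, and derived multiplier rules from this property. He also proposed replacing global convexity hypotheses by hypotheses on small neighborhoods. We ask what near convexity yields when it holds only approximately, and how much is lost by localizing it.

Choose coordinates $\mathbb R^d=\mathbb R^k\times\mathbb R$ in which $Q=\{(x,\tau)\mid\tau\ge g(x)\}$, with $g$ finite, sublinear and positive off the origin. Apart from the trivial case $U=\mathbb R^d$, we have
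$$U=\{(x,\tau)\mid \tau>v(x)\},\qquad v(x)-v(x')\le g(x-x'),\tag{1.1}$$
where $v(x)=\inf\{\tau'+g(x-x')\mid(x',\tau')\in M\}$. A *window* is a cylinder $V=C\times\mathbb R$ over a convex body $C\subset\mathbb R^k$.

**Definition 1.1.** For an integer $n\ge1$, put
$$\operatorname{Gap}(U,V)=\operatorname{conv}(U\cap V)\setminus U,$$
$$\operatorname{Def}_{\alpha,n}(U,V)=\{\alpha u+\beta u'\mid u,u'\in U\cap V,\ u-u'\in\tfrac1n(V-V)\}\setminus U.$$

For $n=1$ all pairs in the window are tested, while large $n$ gives a local test.

For a bounded lower semicontinuous (lsc) function $v$ on $C$, let $\operatorname{co}v$ be its convex envelope on $C$, and set
$$\delta(z)=v(z)-\min\{\alpha v(x)+\beta v(y)\mid x,y\in C,\ \alpha x+\beta y=z,\ x-y\in\tfrac1n(C-C)\}.$$
The minimum is lsc in $z$, so $\delta$ is Borel. Also $\delta\ge0$. For $v$ as in (1.1),
$$\operatorname{vol}\operatorname{Gap}(U,V)=\int_C(v-\operatorname{co}v),\qquad \operatorname{vol}\operatorname{Def}_{\alpha,n}(U,V)=\int_C\delta.\tag{1.2}$$

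**Definition 1.2.** $K(d,\alpha,n)$ is the least $K$ such that $\int_C(v-\operatorname{co}v)\le K\int_C\delta$ for all convex bodies $C\subset\mathbb R^k$ and all bounded lsc $v$. We also put
$$K_0=K_0(d,\alpha,n)=\frac1{\alpha d}\Big(\frac n\beta\Big)^{d-1}.$$

**LEMMA 1.3.** *For each fixed $Q$, $K(d,\alpha,n)$ is the least $K$ such that $\operatorname{vol}\operatorname{Gap}(U,V)\le K\operatorname{vol}\operatorname{Def}_{\alpha,n}(U,V)$ for all upper images and windows.*

*Proof.* By (1.2), $K(d,\alpha,n)$ has this property. Conversely, let $K$ have it. A small multiple of any Lipschitz function on $C$ satisfies the inequality in (1.1), and then describes $U\cap V$ when $M$ is its graph. By homogeneity, the integral inequality holds for all Lipschitz functions.

If $v$ is bounded and lsc, the Lipschitz functions $v_j(x)=\min_y(v(y)+j|x-y|)$ increase to $v$. The minimum in the definition of $\delta$ is taken over a compact set. By Carathéodory's theorem, so is the minimum defining $\operatorname{co}v$. Both minima therefore pass to the increasing limit, and bounded convergence applies. ∎

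The following reduction is a version of the one in [8, Section 2].

**LEMMA 1.4.** *Let $v$ be bounded and lsc on $C$, and let $\varepsilon>0$. There are finitely many $k$-simplices $T_j\subset C$ with disjoint interiors such that*
$$\sum_j\int_{T_j}(v-a_j)\ge\int_C(v-\operatorname{co}v)-\varepsilon,$$
*where $a_j$ is the affine function equal to $v$ at the vertices of $T_j$.*

*Proof.* Take a dense sequence in the graph of $v$. Let $v_m$ be the function whose graph is the lower boundary of the convex hull of the first $m$ terms. The union of the epigraphs of the $v_m$ is convex and dense in $\operatorname{conv}\operatorname{epi}v$, so it contains the interior of that set. Hence $v_m\downarrow\operatorname{co}v$ on $\operatorname{int}C$. Choose $m$ large, by bounded convergence, and triangulate the lower facets without adding vertices. ∎

We work on the standard simplex $T=\operatorname{conv}\{e_1,\dots,e_d\}$. We write $\langle f\rangle$ for the mean of $f$ on $T$, and $\rho_i(z)=1-z_i$. The *corner* $\{\rho_i\le t\}$ has relative volume $t^k$.

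**Example 1.5.** Let $v=0$ at the vertices of $T$ and $v=1$ elsewhere, so that $\langle v-\operatorname{co}v\rangle=1$. Apart from finitely many $z$, a pair $(x,y)$ can lower the value at $z$ in only two ways. If $x=e_i$, the gain is $\alpha$ and $\rho_i(z)\le\beta/n$. If $y=e_i$, the gain is $\beta$ and $\rho_i(z)\le\alpha/n$. Thus
$$\langle\delta\rangle\le dn^{-k}\big(\alpha\beta^k+(\beta-\alpha)\alpha^k\big),\qquad \langle\delta\rangle\le\alpha+d\alpha^k.$$
Since $(\alpha/\beta)^{k-1}(1-\alpha/\beta)\le1/k$, we obtain
$$K(d,\alpha,n)\ge(1-1/d)K_0,\qquad 1/K(d,\alpha,n)\le\alpha+d\alpha^k.\tag{1.3}$$

## 2. Global near convexity

In the qualitative theory of convexlike maps the value of the weight is immaterial [3, 5]. Estimates for convex hulls in the uniform metric are given in [2]. Volume estimates come from the stability theory of the Brunn–Minkowski inequality [4, 7]. The results of van Hintum, Spink and Tiba give $K(d,\alpha,1)\le(4d)^{5d}/\alpha$ (see [7] and [8, Appendix A]), and they found the exact midpoint constants for $k\le3$ in [8].

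This section treats arbitrary weights and shows that the choice of weight matters greatly. From [8] we take the idea of cutting a dilated simplex into slices of unit cubes. For $0<t<d$, let
$$S_t=\Big\{x\in[0,1]^d\ \Big|\ \sum_i x_i=t\Big\},$$
so that $S_1=T$.

We first need a coupling of slices. Keevash and Lim [9] construct such couplings for certain slices, and we claim no priority for the next lemma. Our proof combines the pairwise Gibbs sampler (see [12]) with the projection of a sphere used for Blotto games in [6].

**LEMMA 2.1.** *If $0<t<k$, there are random vectors $W,X$ such that $W$, $X$ and $W+X$ are uniform on $S_t$, $T$ and $S_{t+1}$, respectively.*

*Proof.* The polytope $\Omega=\{(w,x)\in S_t\times T\mid w+x\in S_{t+1}\}$ has dimension $2k$, since it contains a relative neighborhood of the pair of barycenters. We define a Markov chain on $\Omega$, started from the uniform law.

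Choose a pair $i<j$ uniformly, and put $a=w_i+w_j$, $b=x_i+x_j$. Then $b\le1$ and $a+b\le2$. Consider the chords of the three slices through $w$, $x$ and $w+x$ in the direction $e_i-e_j$. On these chords the $i$th coordinate ranges over intervals with centers $a/2$, $b/2$, $(a+b)/2$ and lengths $\lambda(a)$, $b$, $\lambda(a+b)$, where $\lambda(a)=\min(a,2-a)$.

These lengths satisfy the triangle inequalities. Indeed, $\lambda$ is 1-Lipschitz, and
$$\lambda(a)+\lambda(a+b)=\min\{2a+b,\ 2-b,\ 4-2a-b\}\ge b.$$
Choose measurably $A,B\in\mathbb R^3$ with $2|A|=\lambda(a)$, $2|B|=b$ and $2|A+B|=\lambda(a+b)$. Take $\xi$ uniform on the unit sphere and set
$$w_i'=a/2+\xi\cdot A,\quad w_j'=a-w_i',\qquad x_i'=b/2+\xi\cdot B,\quad x_j'=b-x_i'.$$
The other coordinates are unchanged. By Archimedes' theorem, $\xi\cdot A$ is uniform on $[-|A|,|A|]$, and likewise for $B$ and $A+B$. So each of $w'$, $x'$, $w'+x'$ is uniform on its own chord.

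Each of the three vectors starts with a bounded density on its slice. One step acts on this density by the average of the orthogonal projections in $L^2$ that take means along chords. This operator is self-adjoint with spectrum in $[0,1]$, so its powers converge strongly to the projection onto its fixed space. A fixed function is fixed by each of the projections. Its distributional derivatives in all directions $e_i-e_j$ then vanish, so it is constant.

Thus all three laws converge to uniform laws. Any weak limit point of the joint laws on the compact set $\Omega$ is the required coupling. ∎

For $s>0$ and $0<\alpha<1$, define
$$\ell(s)=d\sum_{j\ge1}(1-j/s)_+^k,\qquad p(\alpha)=\ell(1/\alpha)-\ell(1/\alpha-1).$$
If $L_s(x)=\sum_i\lfloor sx_i\rfloor$, then $\ell(s)=\langle L_s\rangle$.

**PROPOSITION 2.2.** *For every $\alpha\in(0,1)$ there are random points $X,Y$ of $T$ such that $Y$ and $\alpha X+\beta Y$ are uniform on $T$, and $X$ is a uniform vertex with probability $p(\alpha)$ and a uniform point of $T$ otherwise.*

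*Proof.* Put $s=\beta/\alpha$. It suffices to construct $X$, together with a point $Y'$ uniform on $sT$, such that $Y'+X$ is uniform on $(s+1)T$.

Let $\Gamma_l=\{m\in\mathbb Z_+^d\mid\sum m_i=l\}$. Up to null sets, $sT$ is the disjoint union of the cells $m+S_{s-l}$, where $m\in\Gamma_l$ and $0<s-l<d$. Hence, under the uniform law,
$$\mathbb P(L_s=l)\propto\binom{l+k}{k}\operatorname{vol}S_{s-l},\qquad \mathbb P(L_{s+1}-1=l)\propto\binom{l+1+k}{k}\operatorname{vol}S_{s-l}.$$
The ratio of the first expression to the second is proportional to $(l+1)/(l+1+k)$, which increases for $l\ge-1$. So $L_{s+1}-1$ is stochastically smaller than $L_s$. Also $L_s\le L_{s+1}$ pointwise. The quantile coupling therefore gives copies $L,L'$ of $L_s,L_{s+1}$ with $L'-L\in\{0,1\}$. Taking expectations gives $\mathbb P(L'=L+1)=p(\alpha)$.

Condition on $(L,L')$, with $L=l$, and choose $m$ uniformly in $\Gamma_l$.

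If $L'=l$, then $0<s-l<k$. Take $(W,X)$ from Lemma 2.1 with $t=s-l$, independently of $m$.

If $L'=l+1$, take $X=e_i$ with probability $(m_i+1)/(l+d)$, and take an independent $W$ uniform on $S_{s-l}$. The index $i$ is uniform by symmetry. The point $m+X$ is uniform on $\Gamma_{l+1}$, since each of its values has probability $(l+1)/((l+d)|\Gamma_l|)$.

In both cases put $Y'=m+W$. Then $Y'$ is uniform on the cells of $sT$ with index $L$, and $Y'+X$ is uniform on the cells of $(s+1)T$ with index $L'$. Removing the conditioning completes the proof. ∎

**THEOREM 2.3.** *Let $0<\alpha<1$, let $v,w$ be bounded lsc functions on a convex body $C\subset\mathbb R^k$, and put*
$$h(z)=\min\{\alpha v(x)+\beta w(y)\mid x,y\in C,\ \alpha x+\beta y=z\}.$$
*Then*
$$\int_C(\alpha v+\beta w-h)\ge\alpha\,p(\alpha)\int_C(v-\operatorname{co}v).\tag{2.1}$$
*The constant is best possible for every $k$ and $\alpha$.*

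*Proof.* The integrand on the left is nonnegative. On a simplex $T_j$ from Lemma 1.4, use Proposition 2.2 and take expectations in $h(\alpha X+\beta Y)\le\alpha v(X)+\beta w(Y)$. The mean of $v$ over the vertices equals the mean of $a_j$ over $T_j$, so
$$\int_{T_j}(\alpha v+\beta w-h)\ge\alpha p(\alpha)\int_{T_j}(v-a_j).$$
Sum over $j$ and let $\varepsilon\to0$.

For optimality, take $v$ from Example 1.5, $s=\beta/\alpha$ and $w=-L_s/s$. If $z=\alpha x+\beta y$, then $(s+1)z=x+sy$. Therefore
$$L_s(y)\le L_{s+1}(z),\qquad L_s(y)=L_{s+1}(z)-1\ \text{ if }x\text{ is a vertex}.\tag{2.2}$$
It follows that $h\ge\alpha(1-L_{s+1})$, and so $\langle\alpha v+\beta w-h\rangle\le\alpha p(\alpha)$. ∎

**Remark 2.4.** Taking $w=v$ gives $K(d,\alpha,1)\le1/(\alpha p(\alpha))$. For $\alpha=1/2$ this bound is $2^d/d$, and Example 1.5 attains it. The cases $\alpha=1/2,\dots,1/m$ of (2.1) also telescope to the equal-weight inequality of [8, Conjecture 1.2].

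We now show that a suitable weight removes the exponential dependence on the dimension.

**THEOREM 2.5.** *If $d\to\infty$ and $\alpha d\to a\in(0,\infty)$, then*
$$\frac{K(d,\alpha,1)}d\longrightarrow\frac{4\sinh^2(a/2)}{a^3}.$$
*Moreover, $d^{-1}\inf_\alpha K(d,\alpha,1)$ tends to the minimum of the right-hand side. This minimum is approximately $0.656$, and it is attained at the root $a\approx2.58$ of $a\coth(a/2)=3$.*

*Proof.* Write $c=1/K(d,\alpha,1)$, $p=p(\alpha)$ and $s=\beta/\alpha$. Fix $a_0>0$. We first prove that, uniformly for $a_0\le\alpha d\le4\log d$,
$$\alpha p\le c\le\alpha p+O(\alpha d^{-1/5}).\tag{2.3}$$
Only the upper bound is needed.

Represent a uniform point of $T$ as $(E_i)_i/\sum_i E_i$, with independent standard exponentials $E_i$. For $\sigma\in\{s,s+1\}$, the numbers $b_\pm=\sigma/(d\mp d^{2/3})$ are bounded. Apply Markov's inequality to the eighteenth central moments. Outside an event of probability $O(d^{-3})$, the sums $\sum E_i$ and $\sum\lfloor b_\pm E_i\rfloor$ are within $d^{2/3}$ of their means. In that case $L_\sigma$ lies between the last two sums.

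The function $b\mapsto\mathbb E\lfloor bE_1\rfloor=(e^{1/b}-1)^{-1}$ is 1-Lipschitz. Hence, with probability $1-O(d^{-3})$, $L_\sigma$ lies in a fixed interval of length $O(d^{2/3})$. Put $B=d^{3/4}$. Since $0\le L_\sigma=O(d)$ and $0\le p\le1$, we get
$$\mathbb P\big(|L_\sigma-\ell(s)|>B-1\big)=O(d^{-3}).$$
With $\chi(u)=\max(-B,\min(B,u-\ell(s)))$, it follows that
$$\langle\chi(L_s)\rangle=O(d^{-2}),\qquad\langle\chi(L_{s+1})\rangle=p+O(d^{-2}).$$

Let $v=0$ at the vertices of $T$ and $v=1-\chi(L_s)/s$ elsewhere. Note that $B/s=O(d^{-1/5})$. For large $d$, the function $v$ is thus nonnegative and lsc, with $\operatorname{co}v=0$ and $\langle v\rangle=1+O(\alpha d^{-2})$.

Suppose that $|L_{s+1}(z)-\ell(s)|\le B-1$ and that $\rho_i(z)>\alpha$ for all $i$. In any representation $z=\alpha x+\beta y$, the point $y$ is then not a vertex, and (2.2) gives
$$\alpha v(x)+\beta v(y)\ge1-\alpha\chi(L_{s+1}(z))-\alpha B/s.$$
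The remaining points $z$ have relative volume $O(d^{-3})$, and there the left side is nonnegative. Hence $\langle\delta\rangle\le\alpha p+O(\alpha d^{-1/5})$, which proves (2.3).

By the mean value theorem, for some $\sigma\in(s,s+1)$,
$$p=\frac{dk}{\sigma^2}\sum_{j\ge1}j(1-j/\sigma)_+^{k-1}.$$
The terms of the sum are at most $je^{-j(k-1)/\sigma}$. If $\alpha d\to a$, dominated convergence gives
$$p\to a^2\sum_{j\ge1}je^{-ja}=\frac{a^2}{4\sinh^2(a/2)},$$
and the first assertion follows from (2.3).

It remains to exclude the other ranges of $\alpha$. If $\alpha d\to\infty$ with $\alpha d\le4\log d$, the same majorant and (2.3) give $dc\to0$. If $\alpha d>4\log d$, then (1.3) gives $dc\le d^2\beta^k\to0$. If $\alpha d\to0$, it gives $dc\le\alpha d+d^2\alpha^k\to0$. Passing to subsequences proves the second assertion. ∎

## 3. Local near convexity

The local notion in [3] asks for convexity of the upper image near a point. Exact local convexity implies global convexity under the hypotheses of the Tietze–Nakajima theorem and its extensions (see [13]), but those results give no estimates. The inequalities of [4, 7, 8] and of Section 2 allow pairs at any distance. We know of no earlier volume estimate with the correct dependence on the scale of the test. The following is our main result.

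**THEOREM 3.1.** *Let $n\ge3$ and $0<\alpha\le1/2$.*

(i) *If $d\ge3$, then*
$$\Big(1-\frac1d\Big)\frac1{\alpha d}\Big(\frac n{1-\alpha}\Big)^{d-1}\le K(d,\alpha,n)\le\frac{76}{\alpha d}\Big(\frac n{1-\alpha}\Big)^{d-1}.$$

(ii) *For fixed $\alpha$, $K(d,\alpha,n)/K_0\to1$ as $d\to\infty$, uniformly in $n\ge3$.*

(iii) *If $d=2$, then $n^2/(6\alpha)\le K(2,\alpha,n)\le6n^2/\alpha$.*

We reduce the problem to one dimension by averaging over the corners of a simplex. Such corners also appear in [7]. For $n\ge1$, introduce the nodes $0=t_0<t_1<\dots<t_{2n}=1$ given by
$$t_{2j}=j/n,\qquad t_{2j+1}=(j+\beta)/n.$$
The gaps alternate between $\beta/n$ and $\alpha/n$. So each interior node is a combination of its two neighbors with weights $\alpha$ and $\beta$, in some order, and these neighbors are at distance $1/n$. The estimate inside a cell in the next proof is the usual one for approximately convex functions (see [10]).

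**LEMMA 3.2.** *Let $n\ge1$. Let $\Phi$ be bounded and measurable on $[0,1]$, with $\Phi(0)=0$, and let $0\le\Delta(t)\le\eta t^{-k}$ on $(0,1]$. Suppose that*
$$\Phi(\alpha a+\beta b)\le\alpha\Phi(a)+\beta\Phi(b)+\Delta(\alpha a+\beta b)\tag{3.1}$$
*whenever $a,b\in[0,1]$ and $0<|a-b|\le1/n$. Then*
$$d(d+1)\int_0^1\theta^k\big(\Phi(\theta)-\theta\Phi(1)\big)\,d\theta\le\frac n{\alpha\beta}\sum_{l=1}^{2n-1}t_l\Delta(t_l)+\frac{d(d+1)2^k}{\alpha}\,\eta.\tag{3.2}$$

*Proof.* Consider the piecewise affine interpolant of $\Phi$ at the nodes. By (3.1), its slope drops at $t_l$ by at most $(n/\alpha+n/\beta)\Delta(t_l)=n\Delta(t_l)/(\alpha\beta)$. Put $G(\theta,t)=\min(\theta,t)-\theta t$. The concave function
$$\psi(\theta)=\theta\Phi(1)+\frac n{\alpha\beta}\sum_{l=1}^{2n-1}\Delta(t_l)G(\theta,t_l)$$
then majorizes the interpolant. Hence $f=(\Phi-\psi)_+$ vanishes at all nodes. Since $\psi$ is concave, $f$ also satisfies (3.1).

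Let $l\ge1$ and $\theta\in(t_l,t_{l+1})$, and let $a$ be an endpoint of this cell nearest to $\theta$. Since $\beta\ge1/2$, we have $\theta=\alpha a+\beta b$ for some $b$ in the same cell. Taking suprema over the cell gives $\sup f\le\eta t_l^{-k}+\beta\sup f$. Since $t_{l+1}\le2t_l$, we conclude that
$$\theta^kf(\theta)\le2^k\eta/\alpha\qquad(t_1\le\theta\le1).$$

Let $H=\sup_{[0,1]}\theta^kf(\theta)$. For $0<\theta\le t_1$, apply (3.1) to $f$ with $a=0$ and $b=\theta/\beta$. This gives $\theta^kf(\theta)\le\eta+\beta^{k+1}H$. Thus $H\le\max(2^k\eta/\alpha,\ \eta+\beta H)$, and so $H\le2^k\eta/\alpha$.

Finally,
$$d(d+1)\int_0^1\theta^kG(\theta,t)\,d\theta=t-t^{d+1}\le t.$$
Integrating the inequality $\Phi\le\psi+f$ against $d(d+1)\theta^k$ gives (3.2). ∎

*Proof of Theorem 3.1.* The lower bound in (i) is (1.3). For the lower bound in (iii), take $v(x)=x(1-x)$ on $[0,1]$. Its gap is $1/6$, while $\delta\le\alpha\beta/n^2$.

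For the upper bounds we use Lemma 1.4. A pair admissible in a simplex $T_j\subset C$ is admissible in $C$, and $\delta$ is unchanged when an affine function is subtracted from $v$. It is therefore enough to bound $\langle v\rangle$ in terms of $\eta=\langle\delta\rangle$, when $C=T$ and $v$ vanishes at the vertices. No sign condition on $v$ is needed.

Let $Y$ be uniform on $T$, and let $I$ be an independent uniform index. Put
$$Z_t=e_I+t(Y-e_I),\qquad\Phi(t)=\mathbb E\,v(Z_t),\qquad\Delta(t)=\mathbb E\,\delta(Z_t).$$
Then $\Phi(0)=0$ and $\Phi(1)=\langle v\rangle$. With $q=\rho_I(Y)\le1$, we have
$$Z_a-Z_b\in|a-b|\,q\,(T-T),\tag{3.3}$$
so (3.1) holds. The density of $Z_t$ with respect to the uniform law on $T$ is
$$\frac1{d\,t^k}\sum_{i=1}^d\mathbf 1_{\{\rho_i\le t\}}.\tag{3.4}$$
Consequently $\Delta(t)\le\eta t^{-k}$. For $t\le1/2$ the corners have disjoint interiors, and so $\Delta(t)\le\eta t^{-k}/d$.

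Multiply (3.4) by $d\,t^k$ and integrate over $t\in[0,1]$. The result is $\sum_i(1-\rho_i)=1$. (This is a case of Sethuraman's identity for Dirichlet laws [11].) Hence $d\int_0^1\theta^k\Phi(\theta)\,d\theta=\langle v\rangle$, and the left side of (3.2) equals
$$(d+1)\langle v\rangle-d\langle v\rangle=\langle v\rangle.\tag{3.5}$$

*The case $d=2$.* Here $t_l\Delta(t_l)\le\eta$. By (3.2) and (3.5),
$$\langle v\rangle\le(4n^2+12)\eta/\alpha\le6n^2\eta/\alpha.$$

*The case $d\ge4$.* Since $t_1=\beta/n$,
$$\frac n{\alpha\beta}\cdot\frac{t_l^{1-k}}d=K_0\Big(\frac{t_1}{t_l}\Big)^{k-1}.$$
We have $t_1/t_{2j}=\beta/j$ and $t_1/t_{2j-1}=\beta/(j-\alpha)\le1/j$. Fewer than $2n$ nodes exceed $1/2$, and for these $t_1/t_l\le2/n$. Writing $\zeta$ for the Riemann zeta function, we obtain from (3.2) and (3.5)
$$\langle v\rangle\le K_0\eta\left[(1+\beta^{d-2})\zeta(d-2)+4d\Big(\frac2n\Big)^{d-3}+d^2(d+1)\Big(\frac2n\Big)^{d-1}\right].\tag{3.6}$$
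For $d\ge4$ and $n\ge3$, the three terms in brackets are less than $4$, $11$ and $35$. For fixed $\alpha$, their sum tends to $1$ as $d\to\infty$, uniformly in $n\ge3$. Together with (1.3), this proves (ii), and (i) for $d\ge4$.

*The case $d=3$.* The preceding computation would lose a factor $\log n$. We avoid this by using fewer nodes on short segments. Put $S=\lceil\log_2n\rceil$ and
$$J_s=(2^{-s-1},2^{-s}]\quad(0\le s<S),\qquad J_S=[0,2^{-S}],\qquad n_s=\lceil2^{-s}n\rceil.$$
Define $\Phi_s$ and $\Delta_s$ like $\Phi$ and $\Delta$, with the factor $\mathbf 1_{\{q\in J_s\}}$ inside the expectations. By (3.3), they satisfy the hypotheses of Lemma 3.2 with $n_s$ in place of $n$. For the corresponding interior nodes,
$$\sum_lt_l\Delta_s(t_l)=\frac13\sum_{i=1}^3\Big\langle\delta\sum_{l:\ \rho_i/t_l\in J_s}\frac1{t_l}\Big\rangle.$$

We claim that the innermost sum is at most $4n_s$. If $s=S$, then $n_s=1$ and the only interior node is $\beta\ge1/2$. If $s<S$, let $t_*\ge1/(2n_s)$ be the least node occurring in the sum. All the nodes that occur lie in $[t_*,2t_*)$. This interval contains at most $2\lceil n_st_*\rceil\le4n_st_*$ nodes, which proves the claim.

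Now add the inequalities (3.2) over $s$. Since $\sum_s\Phi_s=\Phi$, (3.5) gives
$$\langle v\rangle\le\Big(\frac4{\alpha\beta}\sum_{s=0}^Sn_s^2+\frac{48(S+1)}\alpha\Big)\eta.$$
We have $n_0=n$ and $n_s\le2^{1-s}n$, so $\sum_s n_s^2\le7n^2/3$. Also $S+1\le n\le n^2/3$. Therefore
$$\langle v\rangle\le\frac{76n^2}{3\alpha\beta}\,\eta\le76K_0\eta.\qquad∎$$

**Remark 3.3.** The exponent $\max(2,d-1)$ has two sources. Smooth concavity forces the factor $n^2$, and isolated low points force the factor $n^{d-1}$. In the global test, a good weight makes the constant linear in $d$. In the local test with $n\ge3$, every weight gives a constant at least $n^{d-1}/d$. We have not determined the exact value of the local constant.

## 4. Application: the Gordan–Farkas alternative

Let $F$ and $G$ be set-valued maps from a set $A$ into finite-dimensional spaces ordered by closed convex pointed cones $Q_1$ and $Q_2$ with nonempty interiors. As in [3], consider the problem
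$$\min F(x)\quad\text{subject to}\quad x\in A,\ \ G(x)\cap(z-Q_2)\ne\emptyset.$$
Let $d\ge2$ be the total dimension of the two spaces, and put
$$Q=Q_1\times Q_2,\qquad M=\bigcup_{x\in A}F(x)\times G(x),\qquad U=M+\operatorname{int}Q.$$
We assume that $M\ne\emptyset$. For $w=(y,z)$, the two alternatives are the following.

(I) Some $x\in A$ satisfies $F(x)\cap(y-\operatorname{int}Q_1)\neq\emptyset$ and $G(x)\cap(z-\operatorname{int}Q_2)\ne\emptyset$.

(II) Some $w^*\in Q^+\setminus\{0\}$ satisfies $w^*(u)\ge w^*(w)$ for all $u\in M$.

Let $E$ be the set of $w$ for which neither holds. If $U$ is convex, then $E$ is empty [3, Theorem 2.13].

We use the Euclidean norm in the coordinates of Section 1, and put $\Lambda=(1+\operatorname{Lip}(g)^2)^{1/2}$. For $0<r\le\infty$, let
$$N_r=\{\alpha u+\beta u'\mid u,u'\in U,\ |u-u'|\le r\}\setminus U.$$
Volumes below may be infinite.

**THEOREM 4.1.** (i) *Without further assumptions on $A$, $F$ and $G$,*
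$$\operatorname{vol}E\le K(d,\alpha,1)\operatorname{vol}N_\infty\le\frac{\operatorname{vol}N_\infty}{\alpha p(\alpha)}.$$

(ii) *Suppose that $\operatorname{diam}M\le D<\infty$ and $0<r\le D$, and put $n=\lceil4\Lambda D/r\rceil$. Let $V_0$ and $V$ be the windows over two concentric balls of radii $D$ and $2D$. Then*
$$\operatorname{vol}(E\cap V_0)\le K(d,\alpha,n)\operatorname{vol}(N_r\cap V).\tag{4.1}$$
*Consequently, with $\kappa$ depending only on $d$, $\alpha$ and $\Lambda$,*
$$\operatorname{vol}E\le\kappa\,(D/r)^{\max(2,d-1)}\operatorname{vol}N_r.$$

*Proof.* Condition (I) says that $w\in U$. By separation, (II) says that $w$ lies outside the open convex set $\operatorname{conv}U=\operatorname{conv}M+\operatorname{int}Q$. Hence $E=\operatorname{conv}U\setminus U$, and we may assume that $U\ne\mathbb R^d$.

(i) As the windows increase to $\mathbb R^d$, their gaps increase to $E$, and their defect sets stay inside $N_\infty$. Apply Lemma 1.3 and Remark 2.4.

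(ii) Let $w\in E\cap V_0$. Write $w$ as a convex combination of points $m_i+q$, with $m_i\in M$ and a common $q\in\operatorname{int}Q$. Each of these points is within distance $D$ of $w$, so it belongs to $U\cap V$. Thus $E\cap V_0\subset\operatorname{Gap}(U,V)$.

A point of $\operatorname{Def}_{\alpha,n}(U,V)$ is a combination of two points whose horizontal distance is at most $4D/n$. We may move them vertically, keeping their combination fixed, until they are at the same height above the graph of $v$. By (1.1), their distance is then at most $4\Lambda D/n\le r$. Thus $\operatorname{Def}_{\alpha,n}(U,V)\subset N_r\cap V$, and Lemma 1.3 gives (4.1).

Integrating (4.1) over the common center of the balls gives $\operatorname{vol}E\le2^kK(d,\alpha,n)\operatorname{vol}N_r$. Since $n\ge4$, Theorem 3.1 completes the proof. ∎

**Remark 4.2.** Let $w=(x,v(x))$ be a boundary point of $U$, that is, a weak minimum of $\operatorname{cl}U$. Let $e(x)$ be the infimum of the numbers $\varepsilon\ge0$ for which some $w^*\in Q^+$ with $w^*(0,1)=1$ satisfies
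$$w^*(u)\ge w^*(w)-\varepsilon\qquad(u\in M).$$
This is condition (II) at the point $(x,v(x)-\varepsilon)$, so $\int e(x)\,dx=\operatorname{vol}E$. For problems with bounded image, Theorem 4.1(ii) therefore bounds the total error in the global multiplier rule along the weakly minimal frontier, using only pairs of points at distance at most $r$.
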